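\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Fast}{\mathtt{Fast}}
\newcommand{\Slow}{\mathtt{Slow}}
\newcommand{\Tr}{\mathtt{Tr}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\msg}[2]{\langle\mathsf{#1},#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\setlist{itemsep=2pt,topsep=4pt}

\title{Provable Slashing Without a Separate Recovery Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof-of-stake protocol is economically secure if an attacker who
breaks consistency loses stake while honest players lose none. Budish,
Lewis-Pye and Roughgarden formalized this as the EAAC property. Their
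main positive result is a protocol for the quasi-permissionless
setting, with synchronized clocks, that has two guarantees:
\begin{itemize}
\item If the adversary holds less than one-third of the stake, the
  protocol is live and consistent in partial synchrony.
\item If the adversary holds less than two-thirds of the stake and
  message delays never exceed a known bound $\Delta^*$, a consistency
  violation ends with the active honest players agreeing to slash at
  least one-third of a validator set's stake, all of it Byzantine.
\end{itemize}
The latency in the first guarantee does not depend on $\Delta^*$.
Their proof combines a proof-of-stake version of Tendermint with a
recovery procedure based on the Dolev--Strong protocol.

We give a shorter, self-contained proof with the same thresholds and
the same penalty. It uses one four-step agreement routine, run at two
speeds. The fast copy orders transactions. The slow copy decides, for
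each validator set, whether to release it or to slash it.
\end{abstract}

\section{Introduction}

\subsection{The Problem of Provable Slashing}

An adversary with a third of the stake can make a partially
synchronous proof-of-stake (PoS) protocol confirm conflicting
transactions. Slashing is meant to make this expensive. A proof that
it does so has to answer three questions.
\begin{itemize}
\item[(Q1)] What evidence identifies the attackers?
\item[(Q2)] Why does the evidence arrive before they withdraw their stake?
\item[(Q3)] How do honest players agree on the punishment, when the
  adversary has just shown that it can break agreement?
\end{itemize}
Budish, Lewis-Pye and Roughgarden~\cite{BLR} identified these
challenges and defined what it means for a protocol to be
\emph{expensive to attack in the absence of collapse} (EAAC). Two
short indistinguishability arguments in~\cite{BLR} rule out
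non-trivial EAAC guarantees under dynamic availability and under
unbounded message delays. The main positive result there,
Theorem~5.1, achieves the property against adversaries below
two-thirds when honest validators are active and delays have a known,
possibly very large, bound. That theorem is the subject of this paper.

\subsection{Overview of Results}

We reprove the theorem, stated below as Theorem~\ref{main}. Our
answers to the three questions are as follows.

\paragraph{Evidence.}
Blocks are chosen one at a time by single-shot agreement, and the only
offense is to attest to two children of the same block. We therefore
need no forensic analysis of a locking rule. We also avoid the
additional blocks that~\cite{BLR} uses to close an epoch.

\paragraph{Timing.}
In~\cite{BLR}, stake is released after an epoch of suitable length,
and timed conditions determine when a player switches to recovery and
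which epoch's validators carry it out. Here, ``release'' and ``slash''
are two possible outcomes of one agreement instance, so they exclude
each other. Players never switch to a recovery mode.

\paragraph{Agreement on the punishment.}
The recovery procedure of~\cite{BLR} repeats the Dolev--Strong
protocol~\cite{DS} and then collects a new kind of majority
certificate. We instead count a provably guilty validator as having
signed everything. After a fork, the guilty hold at least a third of
the stake and the honest hold more than a third, so together they form
an ordinary quorum. The routine that chooses blocks can then also
choose the punishment, and one lemma covers both uses.

\subsection{Discussion}

The protocol is deterministic and allows unequal stakes. The
post-slashing state is unique, is never revised, and can be verified
from signed messages alone. As in~\cite{BLR}, we stop once that state
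is agreed. The proof uses no earlier result about consensus.

The simplification has costs in matters on which the theorem is
silent. A block takes four stages of voting rather than three.
Consecutive validator sets serve overlapping terms. With at most $n$
validators per set, our bound on the withdrawal delay is
$O(n\Delta^*)$. Finally, we assume the bound $\Delta^*$ throughout an
attacked execution, as the theorem does; we do not pursue the remark
in~\cite{BLR} that it is needed only around the time of the attack.

\subsection{Further related work}

\subsubsection{Slashing and recovery}

The closest work after~\cite{BLR} is that of Komatovic et
al.~\cite{KLNRT}, who compile permissioned protocols into PoS
protocols and use their compiler to obtain the EAAC property. This is
more general than our construction, but it requires both a separately
verified permissioned protocol and the analysis of the compiler.
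Lewis-Pye and Roughgarden~\cite{LR25} give a recovery procedure for a
fixed set of players, with the further guarantees of bounded rollback
and repeated recovery. CoBRA~\cite{cobra} and Orcaella~\cite{orcaella}
also have dedicated recovery procedures. Babylon~\cite{babylon} and
BlueBottle~\cite{bluebottle} back a fast protocol with a different,
slower one. Avarikioti et al.~\cite{exist} use handover certificates
signed by outgoing committees, with stake remaining slashable for a
fixed number of epochs.

\subsubsection{Sources of the ingredients}

Our agreement routine is single-shot Tendermint~\cite{BKM}, whose
locks go back to Dwork, Lynch and Stockmeyer~\cite{DLS}, with an
equivocation check in the style of Sync HotStuff~\cite{synchs}. Momose
and Ren~\cite{MR} showed that one protocol can be safe up to one-third
in partial synchrony and up to two-thirds in synchrony. Counting
equivocators as voting for everything is a device from
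GRANDPA~\cite{grandpa}. Obtaining accountability by signing the output
of agreement is due to Civit et al.~\cite{abc}. The use of a further
voting stage to force evidence into the open is from~\cite{BLR}.
Waiting for conflicts to surface before treating a block as permanent
appears in~\cite{SZT,LR25}, and joint quorums during a change of
membership appear in Raft~\cite{raft}. Our contribution is the
combination of these ideas around a single release-or-slash decision,
and the short proof that results.

\section{The model}\label{model}

We recall the parts of the model of~\cite{BLR,LR23} that concern PoS
protocols.

\head{Players and messages}
Time consists of timeslots $1,2,\dots$, and players know the current
timeslot. Each player owns a set of identifiers, under which it can
produce unforgeable signatures. A player, along with its identifiers,
is either honest or Byzantine for the whole execution. At each
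timeslot finitely many players are \emph{active}; only these receive
and disseminate messages, finitely many each. An environment sends
signed transactions to active players.

In \emph{partial synchrony} there are a known $\Delta$ and an unknown
$\GST$ such that a player active at $t'\ge\max\{t,\GST\}+\Delta$ has
by then received everything disseminated at $t$. \emph{Delays are
bounded by} $\Delta^*$, a second known parameter with
$\Delta^*\ge\Delta$, if the same holds whenever $t'\ge t+\Delta^*$.
A player receives its own messages at its next active timeslot. It
\emph{holds} the messages it has received so far, including those
contained in other messages.

\head{Consistency and liveness}
A \emph{log} is a sequence of transactions, and $\ast$ denotes
concatenation. A protocol specifies a confirmation rule $\mathcal C$,
and the \emph{confirmed log} of an honest player who holds the set of
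messages $M$ is $\mathcal C(M)$. Two logs are \emph{compatible} if one
is a prefix of the other. An execution is \emph{consistent} if each
honest player's confirmed log only grows and all logs confirmed by
honest players are pairwise compatible. Otherwise it has a
\emph{consistency violation}. A protocol is \emph{live} with parameter
$T_l$ if a transaction sent to an honest player at $t$ is in the
confirmed log of every active honest player from
$\max\{t,\GST\}+T_l$ on.

\head{Stake}
Let $\sigma(\mathtt T,id)$ be the escrow balance of $id$ after the
valid staking and unstaking transactions in the log $\mathtt T$ are
applied to the initial distribution. At most $n$ identifiers have a
positive balance, for a known $n$. (In~\cite{BLR} this bound is $x^*$
and all positive balances are equal.)

A protocol lists finitely many \emph{stake allocation functions}, each
mapping logs to stake distributions. Consider a distribution that one
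of them assigns to the confirmed log of an honest player active at
$t$. The \emph{quasi-permissionless setting} requires that every
honest player with stake in it is active at $t$. The adversary is
\emph{$\rho$-bounded} if, in every such distribution, Byzantine
players have at most a $\rho$ fraction of the total. As is implicit in
the proof in~\cite{BLR}, the total is positive, Byzantine stake counts
whether or not its owner is active, and some honest player is active
at every timeslot.

\section{The cost of an attack}\label{cost}

There is one resource, stake in escrow, with a fixed price $C>0$. An
\emph{investment function} $\mathtt R(p,t)$ gives the amount that
player $p$ has invested and not recouped at $t$. It is a
\emph{canonical PoS} investment function if it rises and falls by the
amounts of valid staking and unstaking transactions once an honest
player has confirmed them, in both cases possibly after a delay. We
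write $\mathtt R(P,t)$ for the sum over a set $P$ of players.

A \emph{valuation function} $v(P,t)$ gives the worth of that
investment, and may depend on the messages players hold. A
\emph{canonical PoS} valuation is defined only at timeslots when the
confirmed logs of the active honest players are pairwise compatible,
and it then equals the market value of the part of the investment that
has not been slashed.\footnote{Inactive players have to be left out of
this comparison, since a player without stake may confirm one side of
a fork and never be active again.} An undefined value counts as
$+\infty$ below.

\begin{definition}[\cite{BLR}]\label{eaac}
Let $H$ and $B$ be the honest and the Byzantine players, and let
$\alpha<1$. A protocol is \emph{$\alpha$-EAAC} in a setting, with
respect to $\mathtt R$ and $v$, if in every execution in that setting:
\begin{itemize}
\item[(a)] $v(H,t)\ge C\cdot\mathtt R(H,t)$ for all $t$;
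\item[(b)] if honest players first see a consistency violation at
  $t^*$, then at some $t_f\ge t^*$ we have $\mathtt R(B,t_f)>0$ and
  $v(B,t_f)\le\alpha\, C\cdot\mathtt R(B,t_f)$.
\end{itemize}
\end{definition}

\section{The possibility result}

A protocol is \emph{$(\alpha,\rho,\rho^*)$-EAAC} if, for any given
$\Delta$ and $\Delta^*\ge\Delta$, it has the following guarantees in
partial synchrony.
\begin{itemize}
\item[(i)] In the \emph{normal regime}, where the adversary is
  $\rho$-bounded, it is consistent and live, with $T_l$ independent
  of $\Delta^*$.
\item[(ii)] In the \emph{attack regime}, where the adversary is
  $\rho^*$-bounded and delays are bounded by $\Delta^*$, it is
  $\alpha$-EAAC.
\end{itemize}

\begin{theorem}[{\cite[Theorem 5.1]{BLR}}]\label{main}
Let $\rho<1/3$, $\rho^*<2/3$ and
\[
\alpha=\max\{0,(\rho^*-\tfrac13)/\rho^*\}.
\]
In the quasi-permissionless setting, some PoS protocol is
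$(\alpha,\rho,\rho^*)$-EAAC with respect to canonical PoS investment
and valuation functions.
\end{theorem}

\section{Overview of the protocol and the proof of Theorem~\ref{main}}

\head{The fast chain}
Validators agree on one block at a time, in steps of length $\Delta$.
They \emph{attest} to the chosen block, and \emph{seal} it once a
quorum has attested to it, unless they know that a quorum has also
attested to a rival. Attestations supply the evidence of a fork. Seals
ensure that honest players have seen that evidence.

\head{The slow chain}
Some blocks are \emph{checkpoints}, and each checkpoint appoints a
committee. In steps of length $\Delta^*$, that committee makes a
single decision. It either \emph{settles} the next checkpoint, or
slashes at least a third of its own stake. Withdrawals take effect
when a checkpoint containing them is settled. The fast chain keeps
growing while this decision is pending.

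\head{The link between them}
Each block needs the support of the last two committees, and a new
checkpoint may be added only when the previous one is settled. We
shall see that a fork cannot lie below a settled checkpoint. The
committee of the last settled checkpoint therefore took part in the
first fork. A third of it is provably guilty, which is enough for its
honest members to finish their pending decision without help.

\section{The proof of Theorem~\ref{main}}

Throughout, we fix an execution in one of the two regimes.

\head{Relaying}
Honest players disseminate every message when they first hold it. Call
a timeslot $t$ \emph{$\delta$-timely} if everything that an honest
player has held or disseminated by $t$ is held by every active honest
player from $t+\delta$ on. Every $t\ge\GST$ is $\Delta$-timely, and
hence $\Delta^*$-timely. In the attack regime every timeslot is
$\Delta^*$-timely.

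Several notions below, such as ``certified'' and ``decided'', are
defined relative to a set of messages $M$. We say that they hold
\emph{for $p$} when $M$ is the set that $p$ holds, and \emph{by $t$}
when $M$ consists of all messages held by honest players by timeslot
$t$. With no qualifier, $M$ consists of all messages ever held by
honest players.

\subsection{The agreement routine}\label{routine}

\head{Committees and certificates}
A \emph{committee} is a stake distribution on at most $n$ identifiers.
It is \emph{bounded} if its Byzantine share is at most $\rho$ in the
normal regime, or at most $\rho^*$ in the attack regime. An
\emph{instance} of the routine has a step length $\delta$ and one or
two committees. Its \emph{members} are the players with stake in these
committees. A \emph{quorum} is a set of identifiers with at least
$2/3$ of the stake of each committee. Two quorums thus share at least
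$1/3$ of each committee.

Section~\ref{spec} defines \emph{proofs of guilt}. For now we need only
that none exists against an honest identifier. A statement occurring
in $M$ is \emph{certified} in $M$ if, for every identifier in some
quorum, $M$ contains either its signature on the statement or a proof
of its guilt. These messages form a \emph{certificate}. If the
committees are bounded, then every quorum contains an honest
identifier, so \emph{every certified statement was signed by an honest
player}.

\head{The instructions}
Each instance comes with rules saying which values a player
\emph{endorses} and which value, if any, is its \emph{candidate}. An
instance proceeds in views $v=1,2,\dots$, whose leaders cycle through
the identifiers of its first committee in a fixed order. A
\emph{proposal} of $x$ for view $v$ is the statement
$\msg{propose}{v,x}$ signed by that view's leader. Statements carry
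the name of their instance. A member votes for a statement by signing
it with each of its identifiers in the committees and disseminating
the signatures.

Step $i$ of view $v$ occurs at timeslot $(4v+i)\delta$. A member
performs it if it is then active and taking part in the instance, and
has performed the earlier steps of that view.
\begin{enumerate}[start=0]
\item \emph{Lock.} Let $\ell$ be the greatest $u<v$ for which you hold
  a certificate for some $\msg{prepare}{u,x}$, or $0$ if there is none.
\item \emph{Propose} (leader only). If you hold a certificate for some
  $\msg{prepare}{u,x}$ with $u<v$, choose one with $u$ greatest and
  disseminate a proposal of $x$. Otherwise propose your candidate, if
  you have one.
\item \emph{Prepare.} Suppose you hold exactly one proposal for view
  $v$, with value $x$. Vote for $\msg{prepare}{v,x}$ if you hold a
  certificate for $\msg{prepare}{u,x}$ with $\ell\le u<v$, or if
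  $\ell=0$ and you endorse $x$.
\item \emph{Commit.} Suppose you hold exactly one proposal for view
  $v$, with value $x$. Vote for $\msg{commit}{v,x}$ if you hold a
  certificate for $\msg{prepare}{v,x}$.
\end{enumerate}
A value $x$ is \emph{decided} in $M$ if some $\msg{commit}{v,x}$ is
certified in $M$.

\begin{lemma}\label{agree}
Consider an instance whose committees are bounded.
\begin{itemize}
\item[(a)] Every decided value was endorsed by an honest member at
  step~2 of some view.
\item[(b)] In the normal regime, at most one value is decided. The
  same holds in the attack regime if $\delta=\Delta^*$.
\item[(c)] Let $I=[s,s+4(n+1)\delta]$ consist of $\delta$-timely
  timeslots. Suppose that throughout $I$:
  \begin{itemize}
  \item all honest members are active and take part;
  \item the honest identifiers, together with those against which all
    honest members hold proofs of guilt, form a quorum;
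  \item in each view contained in $I$, an honest leader has a candidate
    at step~1 that all honest members endorse at step~2.
  \end{itemize}
  Then, at the end of $I$, some value is decided for every honest member.
\end{itemize}
\end{lemma}

\begin{proof}
If $\msg{commit}{v,x}$ is certified then an honest player voted for
it, so $\msg{prepare}{v,x}$ is certified too.

(a) If $x$ is decided, take the least $u$ with $\msg{prepare}{u,x}$
certified. An honest player voted for this statement without a
certificate for $x$ from an earlier view, and so endorsed $x$.

(b) Let $v$ be least such that some $\msg{commit}{v,x}$ is certified.
It suffices to show, by induction on $w\ge v$, that if
$\msg{prepare}{w,y}$ is certified then $y=x$. Choose honest players
$p$ and $q$ who voted for $\msg{commit}{v,x}$ and $\msg{prepare}{w,y}$
respectively. In the normal regime the two quorums share an honest
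identifier, and we take $p=q$. In the attack regime, steps are at
least $\Delta^*$ apart. In both cases, whatever one of $p,q$ holds at
a step, the other holds at every later step that it performs.

If $w=v$, then $q$ held a proposal of $y$ at step~2, so $p$ held it at
step~3, and $y=x$. If $w>v$, then $p$ held a certificate for
$\msg{prepare}{v,x}$ at step~3 of view $v$, so $q$ had $\ell\ge v$ in
view $w$. Thus $q$ held a certificate for $\msg{prepare}{u,y}$ with
$v\le u<w$, and $y=x$ by induction.

(c) The interval contains $[4v\delta,4(v+1)\delta]$ for $n$
consecutive views $v$, and one of these has an honest leader. At
step~1 that leader holds all certificates that honest members held at
step~0. If it proposes a value with a certificate from a view $u$,
then every honest member has $\ell\le u$ and holds that certificate at
step~2. Otherwise every honest member has $\ell=0$ and endorses the
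proposed value. There is no other proposal, so all honest members vote
to prepare. Their votes and the proofs of guilt form a certificate, so
all vote to commit at step~3. These votes likewise give each of them a
certificate at $4(v+1)\delta$.
\end{proof}

\subsection{The formal specification of the protocol}\label{spec}

\head{Blocks and checkpoints}
The genesis block $g$ has the empty log $\Tr(g)$. Any other block $b$
consists of a parent block $a$ and a finite sequence of distinct
environment transactions not in $\Tr(a)$, optionally followed by a
special transaction $\mathtt{end}$. Appending this sequence to
$\Tr(a)$ gives $\Tr(b)$. A block counts as its own ancestor and
descendant.

The \emph{checkpoints} are $g$ and the blocks whose own sequence ends
in $\mathtt{end}$. The \emph{checkpoints of} a block are those among
its ancestors. If $c'\ne g$ is a checkpoint and $c$ is the last
checkpoint of its parent, then $c$ is the \emph{predecessor} of $c'$,
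and $c'$ is a \emph{successor} of $c$.

\head{Instances}
A checkpoint $c$ appoints the committee $K_c=\sigma(\Tr(c),\cdot)$.
The \emph{committees of a block} are those appointed by its last two
checkpoints, or just $K_g$ if it has only one. For every block $a$ and
every checkpoint $c$ there are instances
\begin{itemize}
\item $\Fast(a)$, with step length $\Delta$ and the committees of $a$;
\item $\Slow(c)$, with step length $\Delta^*$ and the single committee $K_c$.
\end{itemize}
For a child $b$ of $a$, the members of $\Fast(a)$ may also vote for
$\msg{attest}{b}$ and $\msg{seal}{b}$. These statements are certified
using the quorums of $\Fast(a)$.

\head{Guilt}
A \emph{proof of guilt} against $id$ consists of its signatures on
$\msg{attest}{b}$ and $\msg{attest}{b'}$, for distinct blocks $b,b'$
with the same parent. A \emph{verdict for $c$} is a special
transaction consisting of proofs of guilt against identifiers with at
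least $1/3$ of the stake of $K_c$. By quorum intersection:
\begin{itemize}
\item[$(\dagger)$] If $\msg{attest}{b}$ and $\msg{attest}{b'}$ are
  certified in $M$ for distinct children $b,b'$ of $a$, then $M$
  contains proofs of guilt against at least $1/3$ of each committee
  of $a$.
\end{itemize}

\head{The confirmation rule}
Relative to a set of messages $M$:
\begin{itemize}
\item The block $g$ is \emph{final}. A child $b$ of a final block is
  final if $\msg{attest}{b}$ and $\msg{seal}{b}$ are certified.
\item The checkpoint $g$ is \emph{settled}. A successor of a settled
  checkpoint $c$ is settled if it is decided in $\Slow(c)$.
\item A \emph{ruling} is a pair $(c,V)$, where $c$ is settled and $V$
  is a verdict for $c$ that is decided in $\Slow(c)$.
\end{itemize}
The \emph{tip} of a finite set $M$ is found by starting at $g$ and
moving to a final child for as long as there is exactly one. If $M$
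has a ruling $(c,V)$, we set $\mathcal C(M)=\Tr(c)\ast V$, breaking
ties in any fixed way. Otherwise $\mathcal C(M)=\Tr(a)$, where $a$ is
the tip.

\head{The stake allocation functions}
The protocol lists two such functions. On a log $\mathtt T$, they
evaluate $\sigma$ on the prefixes ending at the last and at the
second-last $\mathtt{end}$ respectively (on the empty prefix if there
is no such transaction). Both give $0$ to identifiers proved guilty by
a verdict in $\mathtt T$. Their values on $\Tr(a)$ are exactly the
committees of $a$.\footnote{So an outgoing committee remains on duty
for one more checkpoint. The recovery procedure of~\cite{BLR} likewise
calls on the validators of one epoch during the next.}

\head{The instructions}
An active honest player $p$ always relays messages. If there is a
ruling for $p$, it does nothing else. Otherwise, with $a$ its current
tip, it acts as follows.
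\begin{enumerate}
\item \emph{Take part in $\Fast(a)$.} Let $c$ be the last checkpoint
  of $a$. The candidate is a child of $a$ whose log contains all
  environment transactions that $p$ holds, and which is a checkpoint
  exactly when $c$ is settled for $p$. The endorsed values are the
  children $b$ of $a$ such that:
  \begin{itemize}
  \item $\Tr(b)$ contains all environment transactions that $p$ held
    at step~0 of the view;
  \item $b$ is a checkpoint if $c$ was settled for $p$ at step~0, and
    only if $c$ is settled for $p$ now.
  \end{itemize}
\item \emph{Attest and seal.} If exactly one child $b$ of $a$ is
  decided for $p$ in $\Fast(a)$, vote for $\msg{attest}{b}$. If
  $\msg{attest}{b}$ is certified for $p$ for exactly one child $b$ of
  $a$, vote for $\msg{seal}{b}$.
\item \emph{Take part in $\Slow(c)$ for every $c$ settled for $p$.}
  Endorse every verdict for $c$. Endorse a successor $c'$ of $c$ if
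  $c'$ was an ancestor of $p$'s tip at some timeslot at least
  $2\Delta^*$ ago, and the proofs of guilt that $p$ now holds do not
  suffice for a verdict for $c$. Endorse nothing else. The candidate
  is a verdict for $c$ if $p$ can assemble one, and otherwise an
  endorsed successor, if there is one.
\end{enumerate}
A value decided for $p$ stays decided, so $p$ attests to at most one
child of each block. Hence no proof of guilt exists against an honest
identifier, as Section~\ref{routine} required.

\subsection{Settled checkpoints form a single sequence}

Call a block $a$ \emph{reached} if, at some timeslot, it is the tip of
an active honest player for whom there is no ruling. That player's
confirmed log is then $\Tr(a)$. So the committees of $a$ are bounded,
and their honest members are active at that timeslot. The block $g$ is
reached at timeslot~1.

\begin{lemma}\label{structure}
The following hold in both regimes.
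\begin{itemize}
\item[(a)] The parent of a final block is reached.
\item[(b)] Every settled checkpoint is reached, and hence final.
\item[(c)] The predecessor of a final checkpoint is settled.
\item[(d)] The settled checkpoints form a sequence $g=c_0,c_1,\dots$,
  each a successor of the one before. There is at most one ruling
  $(c,V)$, and if it exists then $c$ is the last term of this sequence.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on height. Let $b$ be final, with parent
$a\ne g$. The parent of $a$ is reached, so the committee appointed by
its last checkpoint is bounded. This is also one of the committees of
$a$. So an honest player attested to $b$, and its tip was then $a$.

(b) Let $c'\ne g$ be settled. By induction its predecessor $c$ is
reached, so $K_c$ is bounded. By Lemma~\ref{agree}(a), an honest
player endorsed $c'$ in $\Slow(c)$. Thus $c'$ is an ancestor of a
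reached block, and is itself reached by~(a).

(c) Let $c'\ne g$ be a final checkpoint with parent $a$. By~(a), an
honest player attested to $c'$, so $c'$ is decided in $\Fast(a)$. By
Lemma~\ref{agree}(a) an honest player endorsed it there, which
requires its predecessor to be settled.

(d) By~(b) and Lemma~\ref{agree}(b), $\Slow(c)$ decides at most one
value for each settled $c$.
\end{proof}

The same proof, applied to the execution up to $t$, gives (a)--(c)
with ``by $t$'' added to both hypothesis and conclusion.

\subsection{Establishing consistency and liveness}

\begin{lemma}\label{normal}
In the normal regime, the final blocks form a chain, and the protocol
is consistent and live with $T_l=(8n+16)\Delta$.
\end{lemma}

\begin{proof}
\emph{Consistency.} There is no verdict for a checkpoint with a
bounded committee, so there is no ruling. If $a$ is reached and
$\msg{attest}{b}$ is certified for a child $b$, then $b$ is decided in
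$\Fast(a)$. By Lemma~\ref{agree}(b) there is at most one such child.
By Lemma~\ref{structure}(a) the final blocks therefore form a chain,
and each honest player's tip only moves up it.

\emph{Progress.} Put $D=(4n+7)\Delta$. We claim that if $a$ is final
by $s\ge\GST$, then a child of $a$ is final by $s+D$. Suppose not.
Then every active honest player has tip $a$ throughout
$[s+\Delta,s+D]$. So all honest members of $\Fast(a)$ are active and
take part, and their identifiers form a quorum. An honest leader holds
at step~1 whatever they held at step~0, and they hold at step~2
whatever it held at step~1. They therefore endorse its candidate. By
Lemma~\ref{agree}, they all attest to the same child by
$s+(4n+5)\Delta$. They seal it by $s+(4n+6)\Delta$, and it is final by
$s+D$, a contradiction.

\emph{Liveness.} Suppose an honest player receives $\mathtt{tr}$ at
$t$, and put $t_0=\max\{t,\GST\}+\Delta$. Let $a$ be the highest block
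final by $t_0$. It has a child $b$ and a grandchild $b'$ that are
final by $t_0+2D$. By Lemma~\ref{agree}(a), an honest player endorsed
$b'$ in some view of $\Fast(b)$. Its tip was $b$ at step~0 of that
view, so that step came after $t_0$, and the player then held
$\mathtt{tr}$. Hence $\mathtt{tr}$ is in $\Tr(b')$. Finally, $b'$ is
final for every active honest player from
$t_0+2D+\Delta=\max\{t,\GST\}+T_l$ on.
\end{proof}

\subsection{Proving that a consistency violation leads to slashing}

A \emph{fork} is a block with at least two final children. The next
lemma answers (Q2). It applies however long the adversary withholds
the signatures that make the second child final.

\begin{lemma}\label{nofork}
In the attack regime, no fork is a proper ancestor of a settled
checkpoint.
\end{lemma}

\begin{proof}
Suppose the fork $a$ is a proper ancestor of a settled checkpoint, and
let $c'$ be the first such checkpoint. Its predecessor $c$ is the last
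checkpoint of $a$, so $K_c$ is a committee of $a$. Let $b$ be the
child of $a$ that is an ancestor of $c'$, and let $b'\ne b$ be a final
child of $a$.

Some honest $p$ endorsed $c'$ in $\Slow(c)$, say at timeslot $t$. So
$p$ held a certificate for $\msg{attest}{b}$ at $t-2\Delta^*$. Since
$a$ is reached, some honest $q$ sealed $b'$, say at timeslot $s$. At
$s$, this player held a certificate for $\msg{attest}{b'}$ and none
for $\msg{attest}{b}$. Hence $s<t-\Delta^*$, and so $p$ held both
certificates at $t$. By $(\dagger)$, $p$ could then assemble a verdict
for $c$, and would not have endorsed $c'$.
\end{proof}

\begin{lemma}\label{ruling}
In the attack regime, if there is a consistency violation then there
is a ruling.
\end{lemma}

\begin{proof}
Suppose there is a violation but no ruling. Then every honest player
always confirms the log of its tip. If the final blocks formed a chain
the execution would be consistent, so there is a fork. Let $a$ be one
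of least height. Every final block is an ancestor or a descendant of
$a$. By Lemmas~\ref{structure}(b) and~\ref{nofork}, all settled
checkpoints are ancestors of $a$. Let $c$ be the last of them. By
Lemma~\ref{structure}(c), every checkpoint of $a$ except possibly the
last is settled. So $K_c$ is one of the committees of $a$.

Fix certificates that settle $c$ and make two children of $a$ final.
From some timeslot on, every active honest player holds them, and so
has tip $a$. From then on, all honest members of $\Slow(c)$ are active
and take part. By $(\dagger)$ they hold proofs of guilt against a
common set of identifiers with at least $1/3$ of $K_c$. The honest
identifiers are disjoint from this set and have more than $1/3$ of
$K_c$, so the two sets together form a quorum. Every honest leader has
a verdict as its candidate, and all honest members endorse it.

By Lemma~\ref{agree}(c), $\Slow(c)$ decides a value. By
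Lemma~\ref{agree}(a), this is a successor of $c$ or a verdict for $c$.
The first contradicts the choice of $c$, and the second gives a ruling.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{main}}

\head{The investment function}
Let $c(t)$ be the last checkpoint settled by $t$. Put
\[
\mathtt R(id,t)=\sigma(\Tr(c(t)),id),
\]
and let $\mathtt R(p,t)$ be the sum over the identifiers of $p$. By
Lemma~\ref{structure}(b) and~(d), the log $\Tr(c(t))$ has been
confirmed by an honest player by $t$, and only grows with $t$. So
$\mathtt R$ is canonical: a confirmed staking or unstaking transaction
takes effect when a checkpoint whose log contains it is settled. As
in~\cite{BLR}, transactions left out of the post-slashing state have
no effect.

\head{The valuation function}
If the confirmed logs of the honest players active at $t$ are pairwise
compatible, call $id$ \emph{slashed} at $t$ when the longest of them
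contains a verdict proving $id$ guilty. In this case let $v(P,t)$ be
$C$ times the sum of $\mathtt R(id,t)$ over the unslashed identifiers
of players in $P$. Otherwise leave $v(P,t)$ undefined. This valuation
is canonical.

\head{The EAAC property}
Lemma~\ref{normal} gives condition~(i), so consider the attack regime.
Honest identifiers are never slashed, which gives
Definition~\ref{eaac}(a).

Suppose a consistency violation is first seen at $t^*$. By
Lemmas~\ref{ruling} and~\ref{structure}(d) there is exactly one ruling
$(c,V)$, and $c$ is the last settled checkpoint. Finitely many
messages establish this ruling, and they are relayed. So from some
$t_f\ge t^*$ on, $c(t)=c$ and every active honest player has the
confirmed log $\Tr(c)\ast V$.

Let $W$ be the total stake of $K_c$, let $\beta=\mathtt R(B,t_f)$ be
its Byzantine stake, and let $\gamma$ be the stake of the identifiers
that $V$ proves guilty. Then $0<W/3\le\gamma\le\beta\le\rho^*W$, and so
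\[
\frac{v(B,t_f)}{C\cdot\mathtt R(B,t_f)}
=1-\frac{\gamma}{\beta}
\le 1-\frac{1}{3\rho^*}\le\alpha .
\]
This gives Definition~\ref{eaac}(b) and proves Theorem~\ref{main}.\qed

\subsection{Withdrawal delays and other thresholds}

In~\cite{BLR}, withdrawals wait for epochs to finish, which is
guaranteed in the normal regime after $\GST$. Under the same
conditions, the delay in our investment function is bounded too.

\begin{lemma}\label{liquid}
Put $L=T_l+(4n+6)\Delta^*$. In the normal regime, a transaction
confirmed by an honest player by $s\ge\GST$ is in $\Tr(c(s+2L))$.
\end{lemma}

\begin{proof}
We first show that if $c$ is settled by $s\ge\GST$, then a successor
of $c$ is settled by $s+L$. Repeat the last paragraph of the proof of
Lemma~\ref{normal}, with the messages that settle $c$ in place of
$\mathtt{tr}$. The checkpoint $c$ is an ancestor of $b$, and if it is
the last checkpoint of $b$ then $b'$ is a checkpoint. So a successor
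$c'$ of $c$ is final for every active honest player from $s+T_l$ on.

Suppose $c'$ is not settled by $s+L$. By Lemma~\ref{structure}(c),
$K_c$ is then a committee of every active honest player's tip
throughout $[s+T_l,s+L]$, so its honest members are active. Their
identifiers form a quorum, and from $s+T_l+2\Delta^*$ on they endorse
$c'$. No other value is ever endorsed in $\Slow(c)$. By
Lemma~\ref{agree}, $c'$ is decided by $s+L$, a contradiction.

Now let $c(s)=c_i$. Then $c_{i+2}$ is settled by $s+2L$, and by
Lemma~\ref{structure}(c) it is not final by $s$. As the final blocks
form a chain, every block final by $s$ is an ancestor of $c_{i+2}$.
\end{proof}

\head{Trading liveness for a larger adversary}
The trade-off noted in~\cite{BLR} also follows. Given $\rho_l<1/3$,
require a fraction $1-\rho_l$ for a quorum and a fraction $1-2\rho_l$
for a verdict, and take $\rho=\rho_l$ and $\rho^*<1-\rho_l$. The proof
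used only the following facts about the thresholds, all of which still
hold. Two quorums share enough stake for a verdict. In the normal
regime, the adversary has less stake than this and the honest
identifiers form a quorum. In the attack regime, every quorum contains
an honest identifier, and the honest identifiers form a quorum
together with those in any verdict. The protocol is therefore
$(\alpha,\rho_l,\rho^*)$-EAAC with
$\alpha=\max\{0,1-(1-2\rho_l)/\rho^*\}$.

\end{document}
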